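# Storage and Transport Capacity Design for Arbitrary Brownian Resource Networks under Local Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $n$ identical storage nodes, driven by independent Brownian motions and joined by an arbitrary network of capacity-limited links. Control is local: the flow on each link is a nondecreasing function of the difference between the levels at its ends. No node may run empty or overflow during a finite horizon, except with probability $\delta$. For $\delta\le 1/n$, we determine the least storage up to universal constant factors, for every topology, every choice of link capacities and every horizon. It is given by explicit convex flow problems on an electrical network, and the bang-bang rule always attains its order. For connected networks, we also determine the order of the transport capacity at which local control pools the nodes to a small relative accuracy $\epsilon$, when $\delta\le\min\{1/n,\epsilon\}$. The proofs rest on a dimension-free result: for relay feedback of gradient type, statistical linearization gives the stationary covariance up to universal constants.

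## 1. Introduction

Microgrids, warehouses and reservoirs absorb random imbalances by storing resource and by exchanging it with their neighbors. Both are costly, so a planner needs to know how much storage a given transport network leaves necessary. Dey, Khatana, Mani and Salapaka [1] studied this question for two nodes with Brownian net supply. Their optimal policy is the bang-bang rule, which ships at full capacity from the fuller node to the emptier one. They showed that the link capacity needed for full pooling over a horizon $T$ scales as $T^{-1/2}$. The rule makes sense on any network and needs only neighbor-to-neighbor information. Its analysis in [1], however, reduces to one scalar difference process, and this reduction is unavailable in a network.

This article answers three questions for arbitrary networks: (i) how much storage the bang-bang rule needs; (ii) whether a better-tuned local rule could do with much less; and (iii) how much transport capacity makes the network behave as a single pool.

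### 1.1 Related Work

Bang-bang control of a scalar Brownian motion goes back to Beneš [2], and transfers between two Brownian reserves are treated in [3,4]. Kanoria et al. [5] obtain storage–transmission scaling laws on one- and two-dimensional grids by linear-quadratic control. The discrete counterpart of the bang-bang rule is greedy graphical allocation, whose imbalance is bounded through edge expansion in [6]. In that model, nonlocal strategies achieve polylogarithmic imbalance on cycles [7], whereas monotone local rules cannot [8].

The equilibrium of the bang-bang rule is the continuous solid-on-solid surface. On a tree its increments are independent, and sharp moment estimates follow from [9]. On the complete graph it is the law of a rank-based diffusion [10]. For other graphs, the closest results are the fluctuation bounds of Magazinov and Peled [11] and the localization theorem of Sellke [12] for transient graphs. We know of no two-sided estimate that holds uniformly over weighted graphs.

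Replacing a relay by an equivalent linear gain is Booton's method of statistical linearization [13], normally used as a heuristic. In our setting its fixed point is, up to normalization, the system of $\ell_1$ Lewis weights [14,15]. We also borrow three techniques: Gaussian mixtures combined with positive association, as in [12,16]; lower bounds obtained by shifting a surface, as in [17]; and the sup-norm contraction of order-preserving dynamics [18].

Our contributions are as follows.

1) For $\delta\le1/n$, we determine the least storage under local control up to universal constants, on every network and horizon. The bang-bang rule attains this order (Theorem 1).

2) We prove that statistical linearization of gradient relay systems gives the stationary covariance up to universal constants in every dimension. We also give matching tail estimates (Theorem 2).

3) For connected networks and small $\delta$, we find the order of the critical transport capacity for pooling under local control (Theorem 3).

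4) For $\delta\le 1/n$ and equal links, bang-bang control is within a constant factor of every policy on expanders and on grids of fixed dimension at least two. This includes policies that know the future (Corollary 1).

Sections 2 and 3 set up the model and the design problem. Section 4 states the results, Section 5 evaluates them on examples, and the appendices contain the proofs. Throughout, $c$ and $C$ are positive universal constants that may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

## 2. System Model

There are $n\ge2$ nodes and a finite set $E$ of links. Link $e$ has capacity $U_e>0$ in both directions. Orient it arbitrarily as $e=(i,j)$ and put $b_e=\mathbf 1_i-\mathbf 1_j$, where $\mathbf 1_i$ is the $i$th unit vector. The vector of resource levels is

$$X(t)=X(0)+\sigma W(t)-\sum_{e}b_e\int_0^t u_e(r)\,dr,\qquad |u_e|\le U_e, \tag{1}$$

where $W$ is a standard Brownian motion in $\mathbb R^n$. A **local rule** $\phi$ sets

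$$u_e(t)=\phi_e\big(b_e\cdot X(t)\big),\qquad \phi_e:\mathbb R\to[-U_e,U_e]\ \text{nondecreasing}. \tag{2}$$

The functions $\phi_e$ may be designed with full knowledge of the network, the horizon and the reliability target. Saturated linear feedback, dead bands and offsets are all allowed. The **bang-bang rule** is $\phi_e=U_e\operatorname{sgn}$. The closed loop has a unique strong solution [19].

## 3. Problem Formulation

Fix a horizon $T>0$ and $\delta\in(0,\tfrac12]$. A storage capacity $N$ is feasible for a policy if some initial state satisfies

$$\mathbb P\big[\,0<X_i(t)<N\ \text{ for all } i \text{ and all } t\le T\,\big]\ge1-\delta. \tag{3}$$

Let $N_{\rm bb}$ be the infimum of the capacities feasible for the bang-bang rule. Let $N_{\rm loc}$ be the infimum over all local rules. We seek both as functions of the network, $T$ and $\delta$. We write

$$q=\ln(1/\delta),\qquad \sigma_0=\sigma/\sqrt2,\qquad N_p=\sigma_0\sqrt{qT/n}.$$

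## 4. Solution Methodology

### 4.1 Fundamental Limits

Transport cannot change the network average, and it cannot drain a node faster than its links allow. These two facts give a benchmark for every policy.

**Proposition 1.** *Let $\kappa$ be the smallest total capacity of the links at a node. For any policy, even one that knows the whole path of $W$, every feasible $N$ satisfies*

$$N\ge c\Big(N_p+\min\big\{\sigma_0^2q/\kappa,\ \sigma_0\sqrt{qT}\big\}\Big).$$

*Proof.* See Appendix A.

The quantity $N_p$ is the order of the storage needed under perfect pooling.

### 4.2 The Equivalent Linear Network

Give link $e$ a conductance $k_e$, and connect each node to ground with conductance $1/T$. The effective resistance across $e$ is

$$R_e(k)=b_e^\top\Big(T^{-1}I+\sum_{e'}k_{e'}b_{e'}b_{e'}^\top\Big)^{-1}b_e .$$

Under linear feedback with gains $k$ and a leak of rate $1/T$, the level difference across $e$ has stationary standard deviation $\sigma_0\sqrt{R_e(k)}$. We choose the gains so that the root-mean-square flow on each link equals its capacity:

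$$k_e\,\sigma_0\sqrt{R_e(k)}=U_e,\qquad e\in E. \tag{4}$$

Lemma 1 below shows that (4) has a unique solution. For $q>0$, define

$$S(q)=\max_i\ \min_{f\in\mathbb R^E}\left\{\sigma_0\sqrt{q\Big(\sum_e\frac{f_e^2}{k_e}+T\Big|\mathbf 1_i-\sum_ef_eb_e\Big|^2\Big)}+\sigma_0^2\,q\max_e\frac{|f_e|}{U_e}\right\}. \tag{5}$$

Here $f$ spreads a unit of resource from node $i$ over the network. It pays for its electrical energy, for the concentration of what it delivers, and for its congestion. Each inner minimum is a second-order cone program.

For a connected network, let $k^\infty$ solve (4) without the ground connections, with the inverse taken on zero-sum vectors. Define

$$D(q)=\max_{i\ne j}\ \min_{f:\ \sum_e f_eb_e=\mathbf 1_i-\mathbf 1_j}\left\{\sigma_0\sqrt{q\sum_e\frac{f_e^2}{k_e^\infty}}+\sigma_0^2\,q\max_e\frac{|f_e|}{U_e}\right\}. \tag{6}$$

For $\lambda\ge1$ we have $S(\lambda q)\le\lambda S(q)$ and $D(\lambda q)\le\lambda D(q)$. Also $S(q)\ge\sigma_0\sqrt{qT/n}$, because the entries of $\mathbf 1_i-\sum_e f_eb_e$ sum to one.

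It is useful to treat (4) in a more general form. Take finitely many nonzero vectors $a_e\in\mathbb R^n$ and a matrix $M\succeq0$ with $M+\sum_e a_ea_e^\top\succ0$. For positive weights $u=(u_e)$, put

$$L(u)=M+\sum_e\frac{a_ea_e^\top}{u_e},\qquad G_e(u)=\sqrt{a_e^\top L(u)^{-1}a_e}.$$

In units where $\sigma_0=1$, equation (4) is the equation $w=G(w)$ under the dictionary

$$a_e=U_eb_e,\qquad M=I/T,\qquad k_e=U_e^2/w_e. \tag{7}$$

The next lemma is the contraction argument of Cohen and Peng [15], with $M$ added.

**Lemma 1.** *The map $G$ has a unique fixed point $w$, and each iteration of $G$ at least halves $\max_e|\ln(u_e/w_e)|$. For $K\ge1$, the following implications hold, with all inequalities taken over every $e$:*

$$u_e^2\le K\,G_e(u)^2\ \Rightarrow\ u_e\le Kw_e,\qquad\quad u_e^2\ge G_e(u)^2/K\ \Rightarrow\ u_e\ge w_e/K.$$

*Proof.* See Appendix B.

### 4.3 Minimum Storage Capacity

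**Theorem 1.** *For every network, every $T>0$ and every $\delta\in(0,\frac12]$,*

$$c\,S\big(\ln(1/\delta)\big)\le N_{\rm loc}\le N_{\rm bb}\le C\,S\big(\ln(n/\delta)\big).$$

*In particular, if $\delta\le1/n$, then*

$$N_{\rm loc}\asymp N_{\rm bb}\asymp S\big(\ln(1/\delta)\big).$$

*Proof.* See Appendix F.

The constants do not depend on the number of nodes, the degrees, the ratios between capacities, or the horizon. For $\delta\le1/n$, tuning the functions $\phi_e$ can therefore save at most a universal factor over the untuned bang-bang rule.

For larger $\delta$, the two bounds differ by a factor of at most $C\ln(n/\delta)/\ln(1/\delta)$. Each gives the correct order for some networks: the upper bound when there are no links, and the lower bound when the network is connected and its capacities tend to infinity.

The proof uses two intermediate results. The first describes equilibrium fluctuations and does not require a graph. For $M\succ0$ and $p\in\mathbb R^n$, let

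$$F_q(p)=\min_{f,g:\ \sum_e f_ea_e+g=p}\left\{\sqrt{q\Big(\sum_ew_ef_e^2+g^\top M^{-1}g\Big)}+q\|f\|_\infty\right\}.$$

Under (7), $S(q)=\max_iF_q(\mathbf 1_i)$.

**Theorem 2.** *Let $M\succ0$, and let each $V_e:\mathbb R\to\mathbb R$ be convex and $1$-Lipschitz. Let $Z$ have density proportional to $\exp(-H)$, where*

$$H(x)=\tfrac12x^\top Mx+\sum_eV_e(a_e\cdot x).$$

*Then the following hold for all $p\ne0$ and $q>0$.*

*(a) For every choice of the $V_e$,*

$$\operatorname{Cov}(Z)\succeq\tfrac14L(w)^{-1},\qquad \mathbb P\big[|p\cdot Z|\ge F_q(p)\big]\ge\tfrac14\exp(-24q).$$

*(b) If $V_e=|\cdot|$ for all $e$, then*

$$\operatorname{Cov}(Z)\preceq C\,L(w)^{-1},\qquad \mathbb P\big[|p\cdot Z|\ge C\,F_q(p)\big]\le2\exp(-q).$$

*Proof.* See Appendices C and D.

In case (b), $Z$ is the stationary state of the relay system with drift $-Mx-\sum_ea_e\operatorname{sgn}(a_e\cdot x)$ and noise $\sqrt2\,dW$. Statistical linearization thus predicts its variance in every direction up to universal constants.

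If the $a_e$ span $\mathbb R^n$, we may let $M\downarrow0$, since the weights converge by Lemma 1. This gives a geometric statement: *for the unit ball of any subspace of $\ell_1^m$, the inertia ellipsoid is within a universal factor of a dilate of the Lewis ellipsoid.*

The second intermediate result turns a finite horizon into a leak. Take $\sigma_0=1$ and a local rule $\phi$, and use (7) with $V_e(y)=\int_0^{y/U_e}\phi_e(r)\,dr$. Let $Y$ be the closed loop (1)–(2) started at $0$. Let $Z(t)$ be the stationary solution, with the same noise, of

$$dZ=-\sum_eb_e\phi_e(b_e\cdot Z)\,dt-\frac ZT\,dt+\sqrt2\,dW. \tag{8}$$

This is the Langevin diffusion for $H$. It is reversible, and $Z(t)$ has the law in Theorem 2.

**Lemma 2.** *Let $\|x\|$ denote either $\max_i|x_i|$ or $\max_{i,j}|x_i-x_j|$, and put $\Gamma=\sup_{t\le T}\|Y(t)\|$.*

*(a) $\Gamma\le3\sup_{t\le T}\|Z(t)\|$.*

*(b) If $\mathbb P[\Gamma\ge N]\le\exp(-q)$, then for all $K>0$,*

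$$\mathbb P\big[\|Z(0)\|>4(1+K)N\big]\le2\exp(-Kq/2).$$

*(c) For every node $i$ and all $h,q>0$,*

$$\mathbb P\Big[\sup_{t\le h}|Z_i(t)-Z_i(0)|\ge2\sqrt{qh}\Big]\le4\exp(-q).$$

*Proof.* See Appendix E.

### 4.4 Critical Transport Capacity

As in [1], pooling means that the imbalance is small compared with the pooled storage. We say that a rule **pools to accuracy $\epsilon$** if, starting from equal levels,

$$\mathbb P\Big[\sup_{t\le T}\max_{i,j}|X_i(t)-X_j(t)|\ge\epsilon N_p\Big]\le\delta.$$

In that case storage $N^{(\infty)}+2\epsilon N_p$, started half full, fails with probability at most $2\delta$. Here $N^{(\infty)}=2\sigma\sqrt{2T\ln(2/\delta)/n}$ is the $n$-node form of the pooled capacity in [1]. This follows from the exponential maximal inequality applied to the network average.

**Theorem 3.** *There is a universal $\epsilon_0>0$ with the following property. Take a connected network, $0<\epsilon\le\epsilon_0$ and $\delta\le\min\{1/n,\epsilon\}$. Put*

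$$s_c=\frac{D(q)}{\epsilon\,\sigma_0}\sqrt{\frac{n}{qT}},$$

*and multiply all link capacities by $s>0$. If $s\ge Cs_c$, the bang-bang rule pools to accuracy $\epsilon$. If $s\le cs_c$, no local rule does.*

*Proof.* See Appendix G.

The $T^{-1/2}$ law of [1] therefore holds on every connected network, and $D(q)$ captures the dependence on its topology and capacities.

## 5. Examples

On a tree, $k_e^\infty=U_e^2/\sigma_0^2$ and flows are unique. Hence

$$D(q)=\sigma_0^2\max_{\text{paths }P}\Big\{\sqrt{q\sum_{e\in P}U_e^{-2}}+\frac{q}{\min_{e\in P}U_e}\Big\}.$$

On well-connected networks, local control is as good as any policy up to a constant.

**Corollary 1.** *Consider a connected network whose links all have capacity $U$, and let $\delta\le1/n$. Let $d$ be the minimum degree. Let $\rho$ be the largest effective resistance between two nodes when all conductances equal one. Suppose that for some $K\ge1$, either $\rho\le K/d$, or $d\le K$ and $\rho\le K\ln n$. Then, up to factors depending only on $K$,*

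$$D(q)\ \text{ is of order }\ \frac{\sigma_0^2q}{dU},\qquad N_{\rm bb}\ \text{ is of order }\ N_p+\min\Big\{\frac{\sigma_0^2q}{dU},\ \sigma_0\sqrt{qT}\Big\}.$$

*No policy achieves a smaller order of storage, even with knowledge of the future.*

*Proof.* See Appendix H.

The first condition covers complete graphs and regular graphs whose normalized spectral gap is bounded below. The second covers cubic grids of any fixed dimension at least two [20]. Under the hypotheses of Theorem 3, the critical capacity per link is as follows. The constants depend on the dimension for grids and on the gap for expanders.

| Network | Order of the critical link capacity |
|---|---|
| Path | $\dfrac{\sigma}{\epsilon\sqrt T}\,\big(n+\sqrt{nq}\,\big)$ |
| Cubic grid, dimension at least 2 | $\dfrac{\sigma}{\epsilon\sqrt T}\,\sqrt{nq}$ |
| $d$-regular expander | $\dfrac{\sigma}{\epsilon\sqrt T}\,\dfrac{\sqrt{nq}}{d}$ |
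| Complete graph | $\dfrac{\sigma}{\epsilon\sqrt T}\,\sqrt{q/n}$ |

A path and a square grid both have minimum cuts of order $U$, yet their critical capacities differ by a factor of order $1+\sqrt{n/q}$. Minimum cuts alone therefore do not determine the performance of local control.

## 6. Conclusion

For identical nodes with independent Brownian noise and $\delta\le1/n$, storage design under local control reduces, up to universal constants, to one fixed-point iteration and $n$ convex programs. The bang-bang rule attains the resulting order on every network. The same electrical model gives the critical capacity for pooling.

The universal constants have not been optimized, and Theorem 1 leaves a logarithmic gap when $\delta$ is fixed and $n$ grows. Apart from Proposition 1 and its consequence in Corollary 1, the lower bounds concern only rules of the form (2).

## Appendix A. Proof of Proposition 1

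There is $c_0>0$ such that a standard normal $\xi$ satisfies $\mathbb P[|\xi|\ge c_0\sqrt q]>\exp(-q)$ for all $q\ge\ln2$. Let $i$ be a node with total link capacity $\kappa$. The event in (3) implies

$$\Big|\frac\sigma n\sum_jW_j(T)\Big|<N,\qquad |\sigma W_i(t)|<N+\kappa t\quad(t\le T).$$

Therefore $N\ge c_0\sigma\sqrt{qT/n}$ and $N\ge c_0\sigma\sqrt{qt}-\kappa t$. Take $t=\min\{T,\,c_0^2\sigma^2q/(4\kappa^2)\}$. ∎

In the remaining appendices, levels and capacities are measured in units of $\sigma_0$. Thus $\sigma_0=1$ and the noise is $\sqrt2\,W$.

## Appendix B. Proof of Lemma 1

If $u\le\lambda u'$ with $\lambda\ge1$, then $L(u)\succeq L(u')/\lambda$, so $G(u)\le\sqrt\lambda\,G(u')$. Hence $G$ contracts the complete metric $\max_e|\ln(u_e/u_e')|$ by a factor $\frac12$.

For the first implication, let $\lambda=\max\{1,\max_eu_e/w_e\}$. Then $u\le\sqrt K\,G(u)\le\sqrt{K\lambda}\,w$, which forces $\lambda\le K$.

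For the second, let $\lambda=\max\{1,\max_ew_e/u_e\}$. Then $w=G(w)\le\sqrt\lambda\,G(u)\le\sqrt{K\lambda}\,u$, and again $\lambda\le K$. ∎

## Appendix C. Proof of Theorem 2(a)

Let $\varsigma_e$ be the standard deviation of $y=a_e\cdot Z$. This variable is log-concave, so its density is at most $1/\varsigma_e$ [21]. The measure $V_e''$ has mass at most $2$, so Taylor's formula gives

$$\mathbb E\big[V_e(y+h)-V_e(y)-V_e'(y)h\big]\le\min\{2|h|,\ h^2/\varsigma_e\}.$$

Let $\mathcal K(x)$ be the relative entropy of the law of $Z+x$ with respect to that of $Z$. Since $\mathbb E\nabla H(Z)=0$,

$$\mathcal K(x)=\mathbb E[H(Z+x)-H(Z)]\le\tfrac12x^\top Mx+\sum_e\min\Big\{2|a_e\cdot x|,\ \frac{(a_e\cdot x)^2}{\varsigma_e}\Big\}. \tag{9}$$

In particular, $\mathcal K(x)\le x^\top L(\varsigma)x$. The variational inequality for relative entropy gives

$$\ln\mathbb E\exp\big(p\cdot(Z-\mathbb EZ)\big)\ge\sup_x\{p\cdot x-\mathcal K(x)\}\ge\tfrac14p^\top L(\varsigma)^{-1}p.$$

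Letting $p\to0$ yields $\operatorname{Cov}(Z)\succeq\frac12L(\varsigma)^{-1}$. Thus $\varsigma_e^2\ge G_e(\varsigma)^2/2$, and Lemma 1 gives $\varsigma\ge w/2$. Then $L(\varsigma)\preceq2L(w)$, which proves the covariance bound.

Inequality (9) now gives $\mathcal K(\pm x)\le2\mathcal E(x)$, where

$$\mathcal E(x)=x^\top Mx+\sum_e\min\Big\{|a_e\cdot x|,\ \frac{(a_e\cdot x)^2}{w_e}\Big\}.$$

Suppose a median of $p\cdot Z$ is nonnegative. The set $A=\{z:p\cdot z\ge p\cdot x\}$ then has probability at least $\frac12$ under $Z+x$. By data processing, $\mathcal K(x)\ge\frac12\ln(1/\mathbb P[Z\in A])-\ln2$. If the median is negative, use $Z-x$ and $-A$ instead. In both cases,

$$\mathbb P\big[|p\cdot Z|\ge p\cdot x\big]\ge\tfrac14\exp(-4\mathcal E(x)). \tag{10}$$

It remains to choose $x$. The function $F_q$ is a quotient norm. By duality, $F_q(p)$ is the maximum of $p\cdot x$ over those $x$ for which one can write $a_e\cdot x=y_e+z_e$ with

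$$x^\top Mx+\sum_e\frac{y_e^2}{w_e}\le q,\qquad \sum_e|z_e|\le q.$$

Considering which of $|y|$ and $|z|$ is larger shows that

$$\min\{|y+z|,\ (y+z)^2/w\}\le4y^2/w+2|z|.$$

A maximizer therefore has $\mathcal E(x)\le6q$, and (10) completes the proof. ∎

## Appendix D. Proof of Theorem 2(b)

Let $\nu(d\gamma)=(2\pi\gamma^3)^{-1/2}\exp(-1/(2\gamma))\,d\gamma$ on $(0,\infty)$. This is the law of $\xi^{-2}$ for a standard normal $\xi$, and

$$\exp(-|y|)=\int\exp(-\gamma y^2/2)\,\nu(d\gamma). \tag{11}$$

Each relay can thus be represented by a random linear gain. We first need an estimate for a single gain.

**Lemma 3.** *Let $R>0$ and $\beta\in\mathbb R$. Let $(y,\gamma)$ have law proportional to*

$$\exp\Big(-\frac{\gamma y^2}2-\frac{(y-\beta)^2}{2R}\Big)\,dy\,\nu(d\gamma).$$

*Put $\eta=1/(1+\gamma R)$ and $\ell=\mathbb E|y|$. There is a universal $C_1\ge1$ such that*

$$(\mathbb E\eta)^2\le C_1\,\ell\;\mathbb E[\gamma\eta^2].$$

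*Proof.* Given $\gamma$, the variable $y$ is normal with mean $\beta\eta$ and variance $R\eta$. The law of $\gamma$ is $\nu$ reweighted by a decreasing function, so $\mathbb P[\gamma\le1]\ge\nu((0,1])>0.3$. It follows that

$$\ell\ge c\min\{1,\sqrt R\}. \tag{12}$$

Given $y$, the variable $\gamma$ has the inverse Gaussian density

$$(2\pi\gamma^3)^{-1/2}\exp\Big(|y|-\frac1{2\gamma}-\frac{\gamma y^2}2\Big). \tag{13}$$

Its moments are $\mathbb E[\gamma\mid y]=1/|y|$ and $\mathbb E[1/\gamma\mid y]=1+|y|$. Set $\gamma_*=\max\{\ell^{-1},\ell^{-2}\}$. We claim that

$$\mathbb E\eta\le\frac C{1+\gamma_*R},\qquad \mathbb P[c\gamma_*\le\gamma\le C\gamma_*]\ge c\min\{1,\ell\}. \tag{14}$$

Consider the first claim. If $R\le1$, then (12) gives $\gamma_*R\le C$, and $\eta\le1$ suffices. If $R>1$, then $\ell\ge c$ and $\gamma_*\le C/\ell$. In that case use $\mathbb E\eta\le\min\{1,(1+\ell)/R\}$.

For the second claim, suppose first that $\ell\le1$. With probability at least $\frac12$ we have $|y|\le2\ell$. For such $y$, the exponent in (13) is at least $-9/2$ on $[\ell^{-2},2\ell^{-2}]$. This interval therefore has conditional probability at least $c\ell$.

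Now suppose $\ell>1$. The variable $y$ is log-concave, so $\mathbb Ey^2\le C\ell^2$ [21]. By the Paley–Zygmund and Markov inequalities, $\ell/2\le|y|\le C\ell$ with probability at least $c$. Given $y$, Markov's inequality applied to $\gamma$ and to $1/\gamma$ shows that

$$\frac1{4(1+|y|)}\le\gamma\le\frac4{|y|}$$

with probability at least $\frac12$. This proves (14).

Since $\gamma_*\min\{1,\ell\}=1/\ell$, we conclude that

$$\mathbb E[\gamma\eta^2]\ge\frac{c}{\ell\,(1+\gamma_*R)^2}\ge\frac{c\,(\mathbb E\eta)^2}{\ell}.\qquad∎$$

We now prove the theorem in four steps.

**Step 1: Tilting.** Let $\mathbb E_p$ denote expectation under the law of $(Z,\gamma)$ proportional to

$$\exp\Big(p\cdot x-\tfrac12x^\top Q^{-1}x\Big)\,dx\prod_e\nu(d\gamma_e),\qquad Q=\Big(M+\sum_e\gamma_ea_ea_e^\top\Big)^{-1}.$$

By (11), the law of $Z$ is its original law tilted by $\exp(p\cdot x)$. Given $\gamma$, it is Gaussian with mean $v=Qp$ and covariance $Q$. Define

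$$m=\mathbb E_pZ,\qquad \Pi=p\cdot m,\qquad \ell_e(p)=\mathbb E_p|a_e\cdot Z|,\qquad J_e=\mathbb E_p\big[\gamma_e(a_e\cdot v)^2\big].$$

Since $p\cdot v=v^\top Q^{-1}v$,

$$\Pi=\mathbb E_p[v^\top Mv]+\sum_eJ_e. \tag{15}$$

**Step 2: Removing one gain.** Fix $e$ and condition on all the other gains. Let $Q'$ be $Q$ with $\gamma_e$ set to zero. Put $R=a_e^\top Q'a_e$ and $\beta=a_e^\top Q'p$. The pair $(a_e\cdot Z,\gamma_e)$ has the conditional law in Lemma 3, and $a_e\cdot v=\beta\eta$.

Multiply the inequality of Lemma 3 by $\beta^2$ and take square roots. Averaging over the other gains, the Cauchy–Schwarz inequality gives

$$|a_e\cdot m|\le\sqrt{C_1\,\ell_e(p)\,J_e}.$$

Now let $p=\sum_ef_ea_e+g$. By Jensen's inequality, $m^\top Mm\le\mathbb E_p[v^\top Mv]$. Cauchy–Schwarz and (15) then give

$$\Pi=\sum_ef_e\,(a_e\cdot m)+g\cdot m\le\Big(C_1\sum_e\ell_e(p)f_e^2+g^\top M^{-1}g\Big)^{1/2}\,\Pi^{1/2}.$$

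Hence

$$\Pi\le C_1\sum_e\ell_e(p)f_e^2+g^\top M^{-1}g. \tag{16}$$

**Step 3: The effect of the tilt on $\ell_e$.** At $p=0$, the law of $\gamma$ is proportional to $(\det Q)^{1/2}\prod_e\nu(d\gamma_e)$. Its density is log-supermodular, because

$$\partial_{\gamma_e}\partial_{\gamma_{e'}}\ln\det Q=(a_e^\top Qa_{e'})^2\ge0.$$

Under such a density, any two bounded coordinatewise decreasing functions are nonnegatively correlated [22]. The tilt multiplies the density by $\exp(p^\top Qp/2)$. This factor is bounded and decreasing in $\gamma$, and so are $a_e^\top Qa_e$ and $\operatorname{tr}(MQ)$. Therefore

$$\ell_e(p)\ge\mathbb E_p\sqrt{\tfrac2\pi a_e^\top Qa_e}\ge\mathbb E_0\sqrt{\tfrac2\pi a_e^\top Qa_e}=\ell_e(0),$$

and likewise

$$\mathbb E_p[Z^\top MZ]\ge\mathbb E_p\operatorname{tr}(MQ)\ge\mathbb E_0\operatorname{tr}(MQ)=\mathbb E_0[Z^\top MZ].$$

On the other hand, integration by parts gives $\mathbb E_p[Z\cdot(\nabla H(Z)-p)]=n$. Explicitly,

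$$\sum_e\ell_e(p)+\mathbb E_p[Z^\top MZ]=n+\Pi.$$

Subtract the same identity at $p=0$. We obtain $\sum_e(\ell_e(p)-\ell_e(0))\le\Pi$, and every term of this sum is nonnegative. Consequently,

$$\sum_e\ell_e(p)f_e^2\le\sum_e\ell_e(0)f_e^2+\|f\|_\infty^2\,\Pi.$$

Put $c_1=(2C_1)^{-1/2}$. Whenever $\|f\|_\infty\le c_1$, inequality (16) now yields

$$\Pi\le2C_1\Big(\sum_e\ell_e(0)f_e^2+g^\top M^{-1}g\Big). \tag{17}$$

**Step 4: Identifying the weights.** Apply (17) to $\theta p$, divide by $\theta^2$, and let $\theta\to0$. The left side tends to $\operatorname{Var}(p\cdot Z)$. Minimizing over $(f,g)$ gives

$$\operatorname{Cov}(Z)\preceq2C_1L(\ell(0))^{-1}.$$

Since $Z$ is centered, it follows that $\ell_e(0)^2\le2C_1G_e(\ell(0))^2$. Lemma 1 gives $\ell(0)\le2C_1w$, and hence $\operatorname{Cov}(Z)\preceq4C_1^2L(w)^{-1}$.

The function $\Lambda(p)=\ln\mathbb E_0\exp(p\cdot Z)$ is convex and vanishes at $0$. Thus $\Lambda(p)\le p\cdot\nabla\Lambda(p)=\Pi$. By (17),

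$$\Lambda(p)\le4C_1^2\Big(\sum_ew_ef_e^2+g^\top M^{-1}g\Big)\qquad\text{whenever }\|f\|_\infty\le c_1.$$

Take $(f,g)$ optimal for $F_q(p)$, and set $\theta=c_1q/F_q(p)$. Then $\theta\|f\|_\infty\le c_1$ and $\Lambda(\theta p)\le2C_1q$. Chernoff's inequality and the symmetry of $Z$ give the tail bound, with $C=(2C_1+1)/c_1$. ∎

## Appendix E. Proof of Lemma 2

We begin with a contraction estimate. Let $x$ and $x'$ solve

$$dx=\Big(-\sum_eb_e\phi_e(b_e\cdot x)-\lambda x+\psi(t)\Big)dt+\sqrt2\,dW$$

with the same noise, the same $\lambda\ge0$, and forcings $\psi$ and $\psi'$ respectively. Their difference $\Delta=x-x'$ is locally Lipschitz in time.

At a node where $\Delta$ is largest, monotonicity of $\phi$ makes the outflow along each link at least as large under $x$ as under $x'$. For almost every $t$, therefore,

$$\frac d{dt}\max_i\Delta_i\le-\lambda\max_i\Delta_i+\max_i(\psi_i-\psi_i').$$

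The same holds with $x$ and $x'$ exchanged. For either choice of $\|\cdot\|$, integration gives

$$\|\Delta(t)\|\le \mathrm e^{-\lambda t}\|\Delta(0)\|+\int_0^t\mathrm e^{-\lambda(t-r)}\|\psi(r)-\psi'(r)\|\,dr. \tag{18}$$

**(a)** Apply (18) with $\lambda=0$, treating $-Z/T$ as a forcing. This gives $\|Y(t)-Z(t)\|\le2\sup_{r\le T}\|Z(r)\|$ for $t\le T$.

**(b)** When $\|Y\|$ first reaches $jN$, start a fresh copy of $Y$ at zero with the subsequent noise. By (18), the two processes remain within $jN$ of each other. The strong Markov property gives, by induction,

$$\mathbb P[\Gamma\ge jN]\le\exp(-jq),\qquad j=1,2,\dots$$

Thus $\zeta=q(\Gamma/N-1)_+$ satisfies $\mathbb P[\zeta>r]\le\exp(-r)$, and so $\mathbb E\exp(\zeta/2)\le2$.

Next, start a copy of $Y$ at zero at each time $jT$, driven by the noise of $Z$. Let $\Gamma_j$ and $\zeta_j$ be its values of $\Gamma$ and $\zeta$. This copy solves the equation with $\lambda=1/T$ and forcing $Y/T$. By (18),

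$$\|Z((j+1)T)\|\le \mathrm e^{-1}\|Z(jT)\|+2\Gamma_j.$$

Iterating gives

$$\|Z(mT)\|\le \mathrm e^{-m}\|Z(0)\|+4N(1+\bar\zeta/q),\qquad \bar\zeta=\tfrac12\sum_{j<m}\mathrm e^{-(m-1-j)}\zeta_j.$$

The coefficients in $\bar\zeta$ sum to at most one, so $\mathbb E\exp(\bar\zeta/2)\le2$ by convexity. Apply Markov's inequality, use stationarity, and let $m\to\infty$.

**(c)** We use the forward–backward decomposition of Lyons and Zheng [23]. By reversibility, $Z(h-t)$ solves (8) for some Brownian motion $\widehat W$. Subtracting the two equations cancels the drift:

$$Z(t)-Z(0)=\frac{W(t)-\big(\widehat W(h)-\widehat W(h-t)\big)}{\sqrt2}.$$

Both terms in the numerator are Brownian motions in $t$. In coordinate $i$, each reaches absolute value $\sqrt{2qh}$ by time $h$ with probability at most $2\exp(-q)$. ∎

## Appendix F. Proof of Theorem 1

Use $\|x\|=\max_i|x_i|$. Adding a common constant to all levels does not affect a local rule.

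**Lower bound.** Suppose that $N$ is feasible for $\phi$. On the event in (3), the solution $X-(N/2,\dots,N/2)$ has norm less than $N/2$ throughout $[0,T]$. By (18), it also stays within $N/2$ of $Y$. Hence $\mathbb P[\Gamma\ge N]\le\delta$.

Lemma 2(b) with $K=56$, together with $q\ge\ln2$, gives

$$\mathbb P\big[\|Z(0)\|>228N\big]\le2\exp(-28q)<\tfrac14\exp(-24q).$$

By Theorem 2(a), this forces $F_q(\mathbf 1_i)\le228N$ for every $i$. Thus $S(q)\le228N$.

**Upper bound.** Take the bang-bang rule. Divide $[0,T]$ into $n$ equal intervals, and set

$$q'=\ln(6n^2/\delta)\le4\ln(n/\delta).$$

For each node and each interval, apply Theorem 2(b) at the left endpoint and Lemma 2(c) on the interval. Outside an event of probability at most $6n^2\exp(-q')=\delta$, Lemma 2(a) gives

$$\Gamma\le3\Big(CS(q')+2\sqrt{q'T/n}\Big)\le C\,S\big(\ln(n/\delta)\big).$$

Any $N$ greater than twice this bound is feasible when all nodes start half full.

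Finally, $\delta\le1/n$ implies $\ln(n/\delta)\le2q$, and $S(2q)\le2S(q)$. ∎

## Appendix G. Proof of Theorem 3

Use $\|x\|=\max_{i,j}|x_i-x_j|$. Multiplying the capacities by $s$ multiplies $k^\infty$ by $s^2$, so it divides $D$ by $s$.

For the scaled network, let $w$ and $w^\infty$ be the weights for $M=I/T$ and $M=0$, respectively. Let $L^\infty=\sum_ea_ea_e^\top/w_e^\infty$. On zero-sum vectors, $L(w^\infty)=I/T+L^\infty\succeq L^\infty$. Lemma 1 therefore gives $w\le w^\infty$.

**Sufficiency.** Taking $g=0$ in the definition of $F$ shows that $F_{q'}(\mathbf 1_i-\mathbf 1_j)\le D(q')/s$ for all $q'>0$.

Let $K\ge1$ be a constant to be fixed. Divide $[0,T]$ into $m=\lceil Kn/\epsilon^2\rceil$ equal intervals, and set $q'=\ln(6mn^2/\delta)$. The assumption on $\delta$ gives $q\le q'\le6q+\ln(12K)$.

Apply Theorem 2(b) to every pair of nodes at every left endpoint, and Lemma 2(c) to every node on every interval. With probability at least $1-\delta$, Lemma 2(a) gives

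$$\Gamma\le3\Big(CD(q')/s+4\sqrt{q'T/m}\Big)\le C\,\frac{q'}q\,\frac{D(q)}s+12\,\epsilon N_p\sqrt{\frac{q'}{Kq}}.$$

A large universal $K$ makes the second term at most $\epsilon N_p/3$. For this $K$, the ratio $q'/q$ is bounded by a universal constant. The first term is then also at most $\epsilon N_p/3$ once $s\ge Cs_c$.

**Necessity.** Put $\bar D=D(q)/s$. We first prove that, for any local rule,

$$\bar D\le N_p\ \text{ and }\ \mathbb P[\Gamma\ge\beta]\le\delta\quad\Longrightarrow\quad\bar D\le452\,\beta. \tag{19}$$

Let $R^*$ be the largest effective resistance between two nodes for the Laplacian $L^\infty$. By (6) and Thomson's principle, $qR^*\le\bar D^2\le qT/n$. For zero-sum $x$, it follows that

$$|x|^2\le n\|x\|^2\le nR^*\,x^\top L^\infty x\le T\,x^\top L^\infty x.$$

Hence $L(w^\infty)\preceq2L^\infty$ on these vectors, and Lemma 1 gives $w\ge w^\infty/2$.

Choose a pair $i,j$ attaining the maximum in (6). The duality argument of Appendix C, with the variable $g$ omitted, provides $x$ such that

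$$x_i-x_j=\bar D,\qquad \sum_e\min\Big\{|a_e\cdot x|,\ \frac{(a_e\cdot x)^2}{w_e^\infty}\Big\}\le6q.$$

Subtract $x_j$ from all coordinates and truncate them to $[0,\bar D]$. This preserves $x_i-x_j$ and does not increase any $|a_e\cdot x|$. Now $|x|^2/T\le n\bar D^2/T\le q$, so $\mathcal E(x)\le13q$. By (10),

$$\mathbb P\big[\|Z(0)\|\ge\bar D\big]\ge\tfrac14\exp(-52q).$$

Lemma 2(b) with $K=112$ gives

$$\mathbb P\big[\|Z(0)\|>452\beta\big]\le2\exp(-56q)<\tfrac14\exp(-52q).$$

This proves (19).

Set $\epsilon_0=1/500$ and take $s=s_c/500$. Then $\bar D=500\,\epsilon N_p\le N_p$, and (19) rules out $\beta=\epsilon N_p$. Reducing $s$ only shrinks the class of local rules, so the conclusion holds for all smaller $s$. ∎

## Appendix H. Proof of Corollary 1

Let $r=\min\{1,\rho\}$. With unit conductances, the effective resistance across every link is at most $r$. The constant weights $u_e=r$ therefore satisfy $G_e(u)^2\le r^2$ when $M=0$. Lemma 1 gives $w^\infty\le r$, that is, $k_e^\infty\ge U^2/r$.

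For unit conductances, the unit electrical flow between two nodes has energy at most $\rho$. It carries at most $r$ on each link, because it is acyclic and its total voltage drop is at most $\rho$. Inserting this flow into (6) gives

$$D(q)\le\frac{\sqrt{q\rho r}+qr}{U}.$$

Since $q\ge\ln n$, either hypothesis bounds the right side by $C_Kq/(dU)$. Conversely, a unit flow leaving a node of degree $d$ carries at least $1/d$ on some link. Hence $D(q)\ge q/(dU)$.

To bound $S(q)$, fix $i$ and average over $j$ the optimal flows from $i$ to $j$ in (6), using the zero flow for $j=i$. The average delivers $1/n$ to each node. Appendix G shows that $k\ge k^\infty$, so $S(q)\le N_p+D(q)$. The choice $f=0$ in (5) also gives $S(q)\le\sqrt{qT}$. Therefore

$$S(q)\le N_p+\min\{D(q),\sqrt{qT}\}.$$

Theorem 1 gives the upper bound on $N_{\rm bb}$. Proposition 1, with $\kappa=dU$, gives the matching lower bound for every policy. ∎
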